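# When Both Layers Learn a Matrix: ReLU Networks Learn Linear Maps at Linear Width and Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that plain gradient descent on both layers of a one-hidden-layer ReLU network, started from independent Gaussian weights, learns linear maps of any rank. This includes the identity map of an autoencoder. The data may follow any centrally symmetric sub-Gaussian law with well-conditioned inputs, and the labels may be noisy. For every fixed accuracy and initialization scale, the last iterate comes within that accuracy of the global minimum of the normalized population loss. The width, sample size and number of iterations are all linear in the dimension, and the first two are of optimal order. For larger networks and samples we obtain an error rate that is sharp up to logarithms. For noiseless Gaussian data augmented by sign flips, we prove linear convergence to a global minimizer at polynomial width, and a linear number of samples then gives arbitrary accuracy. A lower bound shows that this minimizer is nevertheless not the planted map. The proof couples the network to a linear model, using a spectral potential on the outer layer to keep the coupling stable when the width is only proportional to the dimension.

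## 1 Introduction

### 1.1 Motivation

An autoencoder is trained to reproduce its input. An end-to-end solver for a linear inverse problem is trained to undo a measurement matrix. In both cases a nonlinear network must represent a linear map whose rank is comparable to the dimension. For linear networks, the theory of this task goes back to Baldi and Hornik [2]. Much less is known for ReLU networks.

Tinaz, Xie and Soltanolkotabi [1] took up this problem and solved its first case. For a scalar target and $O(d)$ Gaussian samples, they showed that gradient descent (GD) on two neurons converges linearly to the target. Their analysis, like its extension to more neurons [3], rests on every neuron aligning with the target vector or its negative. A matrix target has no such pair of directions, and [1] treats vector outputs only experimentally. For weight-tied autoencoders, Nguyen [5] proved a guarantee at polynomial width with polynomially many fresh samples, and conjectured that width of the order of the dimension should suffice. We address the following question.

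> *Does ordinary gradient descent teach a ReLU network a general linear map with no more neurons and samples, in order, than linear regression needs?*

We show that it does. Our contributions are:

- **Optimal size.** Width and sample size linear in the dimension suffice for any fixed accuracy (Theorem 2). The same samples are reused at every step.
- **A sharp rate.** For larger width $k$ and sample size $n$, the squared error in dimension $D$ is $\tilde O(D^2/k+D^2/n)$ (Theorem 3). For isotropic autoencoders, small initialization costs only logarithmic factors.
- **Convergence to a global minimizer.** On sign-augmented noiseless data, the training loss tends to zero geometrically, and $O(d)$ samples give arbitrary uniform accuracy (Theorem 4).
- **An error floor.** The $1/k$ term is attained, and it persists at the limit of training in Theorem 4 (Theorem 5).

### 1.2 Problem Formulation

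**Data Model.** We observe $n$ independent copies of $z=(x,y)\in\mathbb R^d\times\mathbb R^m$, and put $D=d+m$. We assume that $z$ and $-z$ have the same law and that, for some $\kappa\ge1$,
$$\mathbb E\,e^{u\cdot z}\le e^{\kappa|u|^2/2}\ \text{ for all }u,\qquad \Sigma:=\mathbb E\,xx^T\succeq\kappa^{-1}I .$$
The target is the best linear predictor $A=B\Sigma^{-1}$, where $B=\mathbb E\,yx^T$. Examples are autoencoding ($y=x$), regression ($y=Ax+\text{noise}$) and inverse problems ($x$ is a noisy linear measurement of $y$). Symmetry can be enforced by multiplying each training pair by a random sign. The error $\mathrm{err}$ defined below is then at most twice as large under the original law.

**Network Model.** With $\phi(u)=\max(u,0)$,
$$f_\Theta(x)=V\phi(Wx)=\sum_{i=1}^k v_i\,\phi(w_i\cdot x),\qquad \Theta=(V,W)\in\mathbb R^{m\times k}\times\mathbb R^{k\times d}.$$
All entries of $\Theta_0$ are independent $\mathcal N(0,\sigma^2/k)$, where $\sigma\in(0,1]$.

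**Training Loss.** Writing $\widehat{\mathbb E}$ for the average over the training set, we run
$$\Theta_{\tau+1}=\Theta_\tau-\mu\nabla\widehat{\mathcal L}(\Theta_\tau),\qquad \widehat{\mathcal L}(\Theta)=\tfrac12\widehat{\mathbb E}\,|f_\Theta(x)-y|^2,$$
with the convention $\phi'(0)=1/2$. The population loss is $\mathcal L$, and the test error is $\mathrm{err}(\Theta)=\mathbb E|f_\Theta(x)-Ax|^2$.

We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm, so $|\Theta|^2=\|V\|_F^2+\|W\|_F^2$. Positive constants $C,c$ depend only on $\kappa$ unless stated otherwise.

## 2 Landscape Analysis: What changes for matrix targets?

The following decomposition is known for scalar outputs [6, 7].

**Proposition 1.** We have $2\mathcal L(\Theta)=\mathbb E|y-Ax|^2+\mathrm{err}(\Theta)$, and
$$\mathrm{err}(\Theta)=\big\|(\tfrac12VW-A)\Sigma^{1/2}\big\|_F^2+\tfrac14\,\mathbb E\Big|\sum_i v_i|w_i\cdot x|\Big|^2 .$$
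The minimum of $\mathrm{err}$ is zero when $k\ge2\operatorname{rank}A$.

*Proof.* Write $\phi(u)=(u+|u|)/2$. Even and odd functions of $z$ are orthogonal, and $y-Ax$ is orthogonal to linear functions of $x$. Finally, $\phi(u)-\phi(-u)=u$. ∎

Thus $\mathrm{err}$ is twice the gap to the best network of any width. Training must factor $A$ while making the kinks of all neurons cancel. Already at rank one this produces non-strict saddles [1].

High rank adds two difficulties. First, the curvature of the loss grows with $D$, so a direct stability estimate loses a factor exponential in $D$. Second, when $k$ and $n$ are proportional to $D$, the available bounds on parameter fluctuations are of order $\sqrt D$. This is small relative to $|\Theta|$, but it does not allow second-order terms to be neglected.

## 3 Main Results: Convergence of the Gradient Descent Trajectory

We run $\tau_*$ steps and call $T=\mu\tau_*$ the training time. For $\varepsilon\in(0,1/2]$ and a sufficiently large constant $C_0$, set
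$$T_\varepsilon=C_0\log\frac1{\sigma\varepsilon}\ \text{ if }y=x,\qquad T_\varepsilon=\frac{C_0}{\sigma^2}\log\frac1\varepsilon\ \text{ otherwise.}$$

**Theorem 2 (Linear width and sample size).** Let $T\ge T_\varepsilon$. If
$$k\ge e^{CT}D,\qquad n\ge e^{CT}D,\qquad \mu\le e^{-CT}/D,$$
then $\mathrm{err}(\Theta_{\tau_*})\le\varepsilon D$ with probability at least $1-e^{-D}$.

At $T\asymp T_\varepsilon$, the required width and sample size are $D\varepsilon^{-C/\sigma^2}$, or $D(\sigma\varepsilon)^{-C}$ for autoencoders. Nothing is assumed about the rank, spectral gaps or condition number of $A$.

Linear growth in $D$ is necessary. If $y=x$ and $\Sigma=I$, the outputs of the network lie in a $k$-dimensional subspace, so $\mathrm{err}\ge d-k$. If $x$ is standard Gaussian and $y=Ax$ for a uniformly random orthogonal $A$, then every estimator has expected error at least $d-n$, because $A$ has conditional mean zero on the orthogonal complement of the samples.

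The training is not lazy. For the isotropic autoencoder, the proof shows that $\|W\|_F^2$ grows from about $\sigma^2d$ to at least about $2d$.

For the next result, put
$$\Lambda=\begin{cases}2&\text{if } y=x\text{ and }\Sigma=I,\\ e^{C/\sigma^2}&\text{otherwise, if }A^TA\text{ commutes with }\Sigma,\\ D^{C/\sigma^2}&\text{in all other cases.}\end{cases}$$
The commuting condition holds for every autoencoder and for every target with whitened inputs.

**Theorem 3 (Error rate).** Let $N=\min(k,n)\ge3$, $\mu\le1/N$, $T\ge T_{1/N}$ and $p\in(0,1)$. If $N\ge C\Lambda T^8D^2\log^2N$, then with probability at least $1-p-e^{-D}$,
$$\mathrm{err}(\Theta_{\tau_*})\le\frac{C\Lambda T^3\log^2N}{p}\cdot\frac{D^2}{N}.$$

In the commuting case with $\sigma$ fixed, this is $\tilde O(D^2/k+D^2/n)$. When $m\asymp d$, the second term is the usual least-squares rate under unit label noise. For the isotropic autoencoder, $\sigma$ enters only through $\log(1/\sigma)$.

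The next theorem covers all times. It adds the negative of each training pair to the training set, which requires no new samples.

**Theorem 4 (Linear convergence to a global minimizer).** Fix $\sigma\in(0,1]$ and an integer $q\ge2$, and let $d\ge d_0(\sigma,q)$. Let $x\sim\mathcal N(0,I_d)$ and $y=Ax$, where $m\le d$ and $\|A\|\le1$. Train on the $2n$ pairs $\pm(x_j,y_j)$, with $Cd\le n\le d^q$. Suppose that $\varepsilon\in(0,1/2]$, $k\ge(n/\varepsilon)^{C_\sigma}$ and $\mu\le(\varepsilon/n)^{C_\sigma}$.

With probability at least $1-e^{-c_\sigma\sqrt d}$, the iterates converge to a point $\Theta_\infty$ with $\widehat{\mathcal L}(\Theta_\infty)=0$. Moreover, there is $\tau_*\le C_\sigma\mu^{-1}\log(n/\varepsilon)$ such that for all $\tau\ge\tau_*$,
$$\widehat{\mathcal L}(\Theta_\tau)\le\Big(1-c_{\sigma,q}\frac{\mu d}{n}\Big)^{\tau-\tau_*}\widehat{\mathcal L}(\Theta_{\tau_*}),\qquad \sup_{|x|=1}|f_{\Theta_\tau}(x)-Ax|\le\varepsilon .$$

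**Theorem 5 (Error floor).** Fix an integer $q\ge2$. Let $x\sim\mathcal N(0,I_d)$, $m=d$ and $k\le d^q$, with $d$ sufficiently large. Each of the following holds with probability at least $1-e^{-c\sqrt d}$.

(a) If $y=x$ and the hypotheses of Theorem 3 hold, then $\mathrm{err}(\Theta_\tau)\ge cd^2/k$ for every $\tau\le\tau_*$.

(b) Under the hypotheses of Theorem 4, $\mathrm{err}(\Theta_\infty)\ge cd^2/k$.

Here $c$ and the threshold on $d$ depend on $q$, and in (b) also on $\sigma$.

For example, take the Gaussian autoencoder with $\sigma$ fixed, $d^3\le k\le d^q$ and $n\ge k$. Its error falls to $\tilde\Theta(d^2/k)$ in time $O(\log k)$. It cannot fall below $cd^2/k$ before time of order $(k/d^2)^{1/8}/\log k$. Part (b) shows that the exact recovery proved in [1] for two neurons can fail for wide networks, even when the training loss vanishes.

**Scope.** We do not treat the minimal width $k=2\operatorname{rank}A$, at which [1] observed neurons pairing up. The exponent of $\varepsilon$ in Theorem 2 is not optimized. Zero training loss is proved only with sign augmentation.

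## 4 Related Work

**Linear targets.** Beyond [1], Tsikouras et al. [3] prove that SGD aligns and approximately fits a scalar Gaussian linear teacher at every width. Boursier and Flammarion [4] treat noisy scalar targets, assuming that the inputs avoid a neighborhood of the target's kernel. These arguments rely on alignment with one line. Xu and Du [14] show that extra neurons slow down the learning of a single ReLU, and Theorem 5 gives a different cost of width.

**ReLU networks that behave linearly.** Hajjar and Chizat [6] showed that at infinite width, for scalar odd targets and the population loss, symmetry reduces the dynamics to those of a linear network. Our reference trajectory is the vector-valued form of their reduction. Its closed equation appears in the work of Tu, Aranguri and Jacot [9] on linear networks. Zhang, Saxe and Latham [7] obtain a finite-width reduction on symmetric datasets from exactly rank-one, sign-balanced weights. Sign augmentation was used by Lyu et al. [8]. Our contribution is to show that the reduction survives independent weights and independent samples when both are only proportional to the dimension.

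**Nonlinear autoencoders.** Nguyen [5] treats tied weights, Gaussian inputs and one-pass SGD at polynomial width. Theorem 2 and Lemma 10 establish the linear width conjectured there for untied ReLU networks under GD. They do not settle the tied case. Other analyses concern the kernel regime [10], a fixed number of neurons [11], the population risk with activations such as the sign function [12], or a fixed bottleneck in the mean-field limit [13].

**Techniques.** The favorable sign of the Gauss–Newton term has been used to control finite-width fluctuations in [15, 16]. Our concentration bound extends the Gaussian one in [1]. Applied to neurons, it is a version of the weight distribution condition of Hand and Voroninski [17]. The last stage of Theorem 4 adapts path-length and Hermite arguments of Oymak and Soltanolkotabi [18, 19].

## 5 Overview and Key Ideas of the Proof

We compare GD with a trajectory that applies one linear transformation to all initial neurons. That trajectory converges. We show that GD stays close to it, and then pass from training error to test error.

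### 5.1 The reference trajectory

Define $P(t)\in\mathbb R^{D\times D}$ by $P(0)=I$ and
$$P'=XP,\qquad X=\frac12\begin{pmatrix}0&E\\E^T&0\end{pmatrix},\qquad E=B-M\Sigma,\qquad S=\sigma^2PP^T=\begin{pmatrix}S_V&2M\\2M^T&S_W\end{pmatrix}.$$
The reference network $\bar\Theta(t)=(\bar V,\bar W)$ has neurons $(\bar v_i,\bar w_i)=P(t)(v_i,w_i)|_{\tau=0}$. Put
$$b(t)=\|S\|,\qquad \gamma(t)=\lambda_{\min}(S_W),\qquad \ell(t)=\|(A-M)\Sigma^{1/2}\|_F^2 .$$

**Lemma 6 (Reference dynamics).** The solution exists for all $t\ge0$, and:

(a) $b,\|E\|,\|E'\|\le C$, $\ \gamma\ge\sigma^2$, and $\|E\|_F^2+\|M'\|_F^2\le C\ell$.

(b) $\ell$ is nonincreasing and $\ell(t)\le CDe^{-c\sigma^2t}$. If $y=x$, then also $\ell(t)\le CD\sigma^{-4}e^{-ct}$.

(c) $b(s)\exp\big(\int_s^t\|E\|\big)\le\Lambda\gamma(t)$ for $s\le t$.

### 5.2 Uniform concentration

For the rest of this section, fix $0<\delta\le c$ and assume
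$$k,n\ge D\delta^{-2}\log^2(1/\delta),\qquad \mu\le\delta^2/D,\qquad T\ge1. \tag{1}$$
One concentration inequality, applied to the samples and then to the neurons, gives the next lemma. We write $V_I$ for the columns of $V$ indexed by $I$.

**Lemma 7.** With probability at least $1-\frac34e^{-D}$, the following hold for all $t\ge0$.

(G1) $\|\widehat{\mathbb E}zz^T\|\le C$, and $\|\widehat{\mathbb E}[\phi'(w\cdot x)zz^T]-\frac12\mathbb Ezz^T\|\le C\delta$ for all $w$.

(G2) $\|\bar V\|^2,\|\bar W\|^2\le Cb$, $\ |\bar\Theta|^2\le CbD$, and $|f_{\bar\Theta}(x)-Mx|\le C\delta b|x|$ for all $x$.

(G3) If $s\in[\delta,1]$, $\|W-\bar W\|_F^2\le s^3\gamma$ and $x\neq0$, then the set $I=\{i:\phi'(w_i\cdot x)\ne\phi'(\bar w_i\cdot x)\}$ satisfies $\|\bar V_I\|\le Cs^{1/4}$.

Lemmas 8–11 are deterministic. They use only (G1)–(G3), the step-size bound, and $\|\mathbb Ezz^T\|,\|\Sigma^{-1}\|\le\kappa$.

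### 5.3 Stability of the training dynamics

At step $\tau$ we evaluate the reference at $t=\mu\tau$, and a superscript $+$ denotes the next step. Define
$$H=(H_V,H_W)=\Theta-\bar\Theta,\qquad \Delta(x)=f_\Theta(x)-Mx,\qquad \langle g,h\rangle_n=\widehat{\mathbb E}[g\cdot h].$$
Let $G=\operatorname{diag}\phi'(Wx)$ and $\bar G=\operatorname{diag}\phi'(\bar Wx)$. There are two nonlinear remainders,
$$\rho_1(x)=H_VGH_Wx,\qquad \rho_2(x)=\bar V(G-\bar G)\bar Wx .$$
The first arises because both layers move. The second arises because activations switch.

**Lemma 8 (One step).** If $|H|^2\le D$ and $\alpha\in[\delta,1]$, then
$$\frac{|H^+|^2-|H|^2}{\mu}\le-\tfrac32\|\Delta\|_n^2+2|\langle\Delta,\rho_1\rangle_n|+2|\langle\Delta,\rho_2\rangle_n|+(\|E\|+C\alpha)|H|^2+\frac{C\delta^2bD}{\alpha}.$$

The main obstacle is $\rho_1$. At linear width, $H_V$ may have large singular values, and $\rho_1$ then outweighs the dissipation $\|\Delta\|_n^2$. The outer layer, however, has a second source of dissipation, which acts on exactly those directions. Fix a constant $\beta\ge2\sup_t\|\bar V\|^2$ and define
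$$Q=(VV^T-\beta I)_+,\qquad \Psi=\operatorname{tr}Q^2,$$
where $(\cdot)_+$ is the positive part of a symmetric matrix.

**Lemma 9 (Spectral potential).** Suppose $\tau<\tau_*$ and $|H|^2\le D$ at all steps up to $\tau$. Then $\|V\|^2,\|V^+\|^2\le CT$, and
$$\frac{\Psi^+-\Psi}{\mu}+2|\langle\Delta,\rho_1\rangle_n|\le\tfrac14\|\Delta\|_n^2+C|H|^2+C\delta^2T^2D .$$

Adding the two lemmas gives a recursion whose growth rate does not depend on the dimension. Put $\mathcal B_\tau=|H_\tau|^2+\mu\sum_{j<\tau}\|\Delta_j\|_n^2$.

**Lemma 10 (Tracking).** There is a constant $C_1$ such that, for all $\tau\le\tau_*$:

(a) if $e^{C_1T}\delta^2\le1$, then $\mathcal B_\tau\le e^{C_1T}\delta^2D$;

(b) if $\Lambda T^8\delta^2D\le c$, then $\mathcal B_\tau\le C\Lambda T^2\delta^2D\,\gamma(\mu\tau)\le\min\{1,\,T^{-6}\gamma(\mu\tau)\}$.

### 5.4 The last iterate and its test error

Lemma 10 controls $\Delta$ only on the training set and only on average over time. The next two lemmas remove these restrictions.

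**Lemma 11 (Last iterate).** Suppose $\mu T\le1/2$ and $\mathcal B_\tau\le\mathcal B$ for all $\tau\le\tau_*$, where $\delta^2D\le\mathcal B\le D$. Then
$$\|\Delta_{\tau_*}\|_n^2\le C\big(T\mathcal B+\ell(T-1)\big).$$

**Lemma 12 (Test error).** Under the same hypotheses,
$$\mathrm{err}(\Theta_{\tau_*})\le C\big(T\mathcal B+\ell(T-1)+T\Xi\big)$$
for a random variable $\Xi\ge0$. Given any initialization satisfying (G2), we have $\mathbb E\,\Xi\le C\delta^2D$ and $\mathbb P(\Xi>C\delta D)\le\frac14e^{-D}$.

Lemma 6 is proved in Appendix B, Lemmas 7–12 in Appendix C, and the theorems in Appendix D.

## A Useful Calculations

### A.1 The Jacobian

For $U=(U_V,U_W)$ define
$$(JU)(x)=U_V\phi(Wx)+VGU_Wx,\qquad (\Phi U_V)(x)=U_V\phi(Wx).$$
Adjoints are taken with respect to $\langle\cdot,\cdot\rangle_n$. With $Z=y-Mx$, we have $\nabla\widehat{\mathcal L}=J^*(\Delta-Z)$. By (G1), (G2) and (1), whenever $|H|^2\le D$,
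$$\mu\|J\|^2+\mu\,\widehat{\mathbb E}|\phi(Wx)|^2\le C\mu|\Theta|^2\le C\delta^2\le1. \tag{2}$$
Since $\phi(Wx)=GWx$, expanding $VGW-\bar VG\bar W$ gives the exact identity
$$JH=\Delta-\bar g+\rho_1-\rho_2,\qquad \bar g(x):=f_{\bar\Theta}(x)-Mx. \tag{3}$$
If $G_{ii}\ne\bar G_{ii}$, then $(w_i\cdot x)(\bar w_i\cdot x)\le0$. Hence
$$|(G-\bar G)\bar Wx|\le|H_Wx|. \tag{4}$$

### A.2 Nearly orthogonal families

Let $h_j$ be the orthonormal Hermite polynomials and $g\sim\mathcal N(0,I_d)$. For unit vectors $u,u'$,
$$\mathbb E[F(u\cdot g)h_j(u'\cdot g)]=\widehat F_j\,(u\cdot u')^j,$$
where $\widehat F_j$ is the $j$th Hermite coefficient of $F$. All even coefficients of $|\cdot|$ and of $\phi$ are nonzero.

Put $r=4q+1$. Call a family of at most $d^q$ vectors in $\mathbb R^d$ *nearly orthogonal at scale $a$* if its squared norms lie in $[a/2,2a]$ and its pairwise cosines have magnitude at most $d^{-1/4}$. For large $d$ we have two facts.

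**(O1)** The directions $u_i$ of such a family satisfy $\sum_{j\ne i}|u_i\cdot u_j|^r\le1/8$. So the Gram matrices of $(u_i^{\otimes r})$ and of $(u_i^{\otimes2r})$ have spectra in $[7/8,9/8]$.

**(O2)** At most $d^q$ independent $\mathcal N(0,\Gamma)$ vectors are nearly orthogonal at scale $\operatorname{tr}\Gamma$ with probability at least $1-e^{-c\sqrt d}$, where $c$ depends on the condition number of $\Gamma$. This follows from Bernstein's inequality and a union bound. For independent standard Gaussian vectors $g_i,g_i'$, it holds for all families $(ag_i+a'g_i')_i$ with $(a,a')\neq0$ at once: bound the inner products among the $g_i,g_i'$ and expand.

## B Proof of the Key Lemma in the Population Setting (Lemma 6)

Let $\Omega=\operatorname{diag}(I_m,-I_d)$. Since $X\Omega+\Omega X=0$, we have $P^T\Omega P=\Omega$, and therefore $S\Omega S=\sigma^4\Omega$. Together with $S'=XS+SX$, this gives
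$$S_V=(\sigma^4I+4MM^T)^{1/2},\qquad S_W=(\sigma^4I+4M^TM)^{1/2},\qquad M'=\tfrac14(S_VE+ES_W), \tag{5}$$
and $S_V'=EM^T+ME^T$.

**(a)** A top unit eigenvector $u$ of $S_V$ has $|M^Tu|=\|M\|$, so
$$u^TS_V'u=2u^T(B-M\Sigma)M^Tu\le2\|M\|\big(\kappa-\|M\|/\kappa\big).$$
Thus $\lambda_{\max}(S_V)=(\sigma^4+4\|M\|^2)^{1/2}$ cannot increase when $\|M\|\ge\kappa^2$. Since $M(0)=0$, we get $\|M\|\le\kappa^2$. Global existence and (a) follow from (5) and $E=(A-M)\Sigma$.

**(b)** We have $\ell'=-2\langle E,M'\rangle\le-\sigma^2\|E\|_F^2\le-\sigma^2\ell/\kappa$, and $\ell(0)\le\mathbb E|y|^2\le\kappa D$.

Suppose $A^TA$ commutes with $\Sigma$. Choose right singular vectors of $A$ that diagonalize $\Sigma$. In these singular bases (5) decouples. A singular value $a$ of $A$, paired with an eigenvalue $\lambda$ of $\Sigma$, gives a diagonal entry $\chi$ of $M$ satisfying
$$\chi'=\tfrac\lambda2\sqrt{\sigma^4+4\chi^2}\,(a-\chi),\qquad \chi(0)=0. \tag{6}$$
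If $y=x$, then $a=1$ and $\frac{d}{dt}\log\frac{\sigma^2+\chi}{1-\chi}\ge\frac1{4\kappa}$. Hence $1-\chi\le2\sigma^{-2}e^{-t/(4\kappa)}$.

**(c)** In all cases $b(s)/\gamma(t)\le C/\sigma^2$. In general $\|E\|\le C\min\{1,\sqrt De^{-c\sigma^2t}\}$, whose integral is at most $C\sigma^{-2}\log D$. In the commuting case, (6) gives $\|E\|\le Ce^{-c\sigma^2t}$.

If $y=x$ and $\Sigma=I$, then $E$ is a positive multiple of $I$. With $u(t)=\int_0^t\|E\|$,
$$P=\begin{pmatrix}\cosh(u/2)I&\sinh(u/2)I\\ \sinh(u/2)I&\cosh(u/2)I\end{pmatrix},\qquad b=\sigma^2e^u,\qquad\gamma=\sigma^2\cosh u. \tag{7}$$
So $b(s)e^{u(t)-u(s)}=\sigma^2e^{u(t)}\le2\gamma(t)$. ∎

## C Proof of Key Lemmas in the Empirical Setting

### C.1 Uniform concentration (Lemma 7)

Let $z_1,\dots,z_N\in\mathbb R^D$ be i.i.d., symmetric and sub-Gaussian as in Section 1.2, with $N\ge D\delta^{-2}\log^2(1/\delta)$. We claim that with probability at least $1-\frac14e^{-D}$,
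$$\Big\|\frac1N\sum_{j\in I}z_jz_j^T\Big\|\le Cs\log\frac es\quad\text{whenever }|I|\le sN,\ \ \frac DN\le s\le1, \tag{8}$$
$$\Big\|\frac1N\sum_jz_jz_j^T-\mathbb Ezz^T\Big\|+\sup_u\Big\|\frac1N\sum_j\operatorname{sign}(u\cdot z_j)z_jz_j^T\Big\|\le C\delta. \tag{9}$$
It suffices to test these matrices on a $1/4$-net of unit vectors $a$ of size at most $9^D$.

For $|I|=i\ge D$, we have $\mathbb E\exp(c\sum_{j\in I}(a\cdot z_j)^2)\le2^i$. Markov's inequality and a union bound over the net, the at most $(eN/i)^i$ sets, and $i$ prove (8). The first term in (9) is bounded by Bernstein's inequality on the net.

For the second term, replace $z_j$ by $\xi_jz_j$ with independent random signs $\xi_j$. This preserves the law and multiplies the $j$th summand by $\xi_j$. Condition on $(z_j)$ satisfying (8), and put $L=\log(eN/D)$.

For fixed $a$, the $D$ largest numbers $(a\cdot z_j)^2$ sum to at most $CDL$. The others are each at most $CL$, so their squares sum to at most $CLN$. As $u$ varies, $(\operatorname{sign}(u\cdot z_j))_j$ takes at most $(2eN/D)^D$ values, by the standard count of faces in a hyperplane arrangement. Hoeffding's inequality for the remaining terms and a union bound now give the bound $CL\sqrt{D/N}\le C\delta$. This proves the claim.

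Since $\phi'=(1+\operatorname{sign})/2$, applying (9) to the samples gives (G1).

Next write $(\bar v_i,\bar w_i)=\sigma P\omega_i/\sqrt k$ with $\omega_i\sim\mathcal N(0,I_D)$, and apply the claim to the $\omega_i$. The norm bounds in (G2) follow. So does
$$\Big\|\sum_i\phi'(\bar w_i\cdot x)\,\bar v_i\bar w_i^T-M\Big\|\le C\delta b\quad\text{for all }x\text{ and }t,$$
which completes (G2).

For (G3), we use the uniform law of large numbers for VC classes [20, Section 8.3], together with the bounded differences inequality. For a class of VC dimension $O(D)$, all empirical frequencies from $k$ samples are within $C\sqrt{D/k}$ of their probabilities, with probability at least $1-\frac14e^{-D}$. Applied to slabs, this shows that for every unit $u$ and $s\ge\delta$, at most $Csk$ indices have $|u\cdot\omega_i|\le s$.

Given $x$, we can write $\bar w_i\cdot x=(x^TS_Wx/k)^{1/2}\,u\cdot\omega_i$ for a unit vector $u$. Every $i\in I$ with $|u\cdot\omega_i|>s$ satisfies
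$$((w_i-\bar w_i)\cdot x)^2\ge(\bar w_i\cdot x)^2\ge s^2\gamma|x|^2/k .$$
There are at most $sk$ such indices. Thus $|I|\le Csk$, and (8) gives $\|\bar V_I\|^2\le Cs\log(e/s)\le C\sqrt s$. ∎

### C.2 One step (Lemma 8)

Let $X$ act on parameters neuron by neuron. The $i$th component of $J^*Z$ is $(E_iw_i,E_i^Tv_i)$, where $E_i=\widehat{\mathbb E}[\phi'(w_i\cdot x)Zx^T]$. Since $\mathbb EZx^T=E$, (G1) gives $\|E_i-E/2\|\le C\delta$. Therefore
$$|J^*Z-X\Theta|\le C\delta|\Theta|\le C\delta\big(|H|+\sqrt{bD}\big). \tag{10}$$
By Lemma 6(a), $|\bar\Theta^+-\bar\Theta-\mu X\bar\Theta|\le C\mu^2|\bar\Theta|$. Hence
$$H^+=H+\mu(-J^*\Delta+XH+F),\qquad |F|\le C\delta\big(|H|+\sqrt{bD}\big).$$
Expand $(|H^+|^2-|H|^2)/\mu$. By (3) and (G2),
$$-2\langle\Delta,JH\rangle_n\le-\tfrac74\|\Delta\|_n^2+C\delta^2bD+2|\langle\Delta,\rho_1\rangle_n|+2|\langle\Delta,\rho_2\rangle_n| .$$
Also $2\langle H,XH\rangle\le\|E\||H|^2$ and $2\langle H,F\rangle\le C\alpha|H|^2+C\delta^2bD/\alpha$. By (2), the quadratic term is at most $C\delta^2(\|\Delta\|_n^2+|H|^2+bD)$. Adding these bounds and using $\delta\le c$ proves the lemma. ∎

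### C.3 The spectral potential (Lemma 9)

Write $f=f_\Theta$. For $u\in\mathbb R^m$,
$$(V^+)^Tu=V^Tu-\mu\,\widehat{\mathbb E}\big[(u\cdot(f-y))\,\phi(Wx)\big].$$
Cauchy–Schwarz and (2) give
$$|(V^+)^Tu|^2\le|V^Tu|^2-2\mu\langle u\cdot f,\,u\cdot(f-y)\rangle_n+\mu\|u\cdot(f-y)\|_n^2 .$$
Equivalently,
$$V^+(V^+)^T\preceq VV^T+\mu\,\widehat{\mathbb E}[yy^T-ff^T]. \tag{11}$$
Summing over steps gives $\|V\|^2,\|V^+\|^2\le CT$. In particular, $\|f\|_n^2+\|y\|_n^2\le CTD$.

The function $Y\mapsto\operatorname{tr}(Y-\beta I)_+^2$ is monotone in the semidefinite order. Its gradient $2(Y-\beta I)_+$ is $2$-Lipschitz in Frobenius norm. So (11) yields
$$\frac{\Psi^+-\Psi}\mu\le-2\,\widehat{\mathbb E}f^TQf+C\operatorname{tr}Q+C\mu T^2D^2\le-\widehat{\mathbb E}\Delta^TQ\Delta+C\operatorname{tr}Q+C\delta^2T^2D. \tag{12}$$
The second inequality uses $\Delta^TQ\Delta\le2f^TQf+2(Mx)^TQMx$.

From $VV^T\preceq\beta I+2H_VH_V^T$ we get $\operatorname{tr}Q\le2|H|^2$. In the other direction,
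$$H_VH_V^T\preceq2VV^T+\beta I\preceq2Q+3\beta I .$$
Young's inequality therefore gives
$$2|\langle\Delta,\rho_1\rangle_n|\le C\|H_V^T\Delta\|_n|H|\le\widehat{\mathbb E}\Delta^TQ\Delta+\tfrac14\|\Delta\|_n^2+C|H|^2 .$$
Adding this to (12) proves the lemma. ∎

### C.4 Tracking (Lemma 10)

Both parts are proved by induction on $\tau$. The claimed bounds imply $|H|^2\le D$, so Lemmas 8 and 9 apply at all earlier steps.

**(a)** By (4) and (G2), $2|\langle\Delta,\rho_2\rangle_n|\le\frac14\|\Delta\|_n^2+C|H|^2$. Put $Y=|H|^2+\Psi$, so that $Y_0=0$. Lemma 8 with $\alpha=1$ and Lemma 9 give
$$Y^++\mu\|\Delta\|_n^2\le(1+C\mu)Y+C\mu\delta^2T^2D .$$
Unrolling gives $\mathcal B_\tau\le Ce^{CT}T^3\delta^2D\le e^{C_1T}\delta^2D$.

**(b)** The induction hypothesis gives $|H|^2\le T^{-6}\gamma$, and the assumption gives $\delta\le T^{-2}$. By (4) and (G3) with $s=T^{-2}$, we have $\|\rho_2\|_n^2\le C|H|^2/T$. Also $\|\rho_1\|_n^2\le C|H|^4\le C|H|^2/T$. Lemma 8 with $\alpha=1/T$ gives
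$$|H^+|^2+\mu\|\Delta\|_n^2\le\big(1+\mu\|E\|+C\mu/T\big)|H|^2+C\mu T\delta^2bD .$$
Since $\|E\|$ is Lipschitz and $\mu T\le1$, the product of the multipliers between times $s$ and $t$ is at most $C\exp\int_s^t\|E\|$. Unrolling and using Lemma 6(c) gives $\mathcal B_\tau\le C\Lambda T^2\delta^2D\,\gamma(\mu\tau)$. A small enough $c$ closes the induction. ∎

### C.5 The last iterate (Lemma 11)

Put $\eta^2=\mathcal B+\ell(T-1)$, and consider steps with $T-1\le\mu\tau<T$. Since $|X\bar\Theta|\le C\|E\|_F$, (10) gives $|J^*Z|\le C\eta$.

Updating only $V$ changes $\Delta$ to $\tilde\Delta=\Delta+\mu\Phi\Phi^*(Z-\Delta)$. Because $\mu\|\Phi\|^2\le1$,
$$\|\tilde\Delta\|_n^2\le\|\Delta\|_n^2+\mu\big(\|\Phi^*Z\|_F^2-\|\Phi^*\Delta\|_F^2\big)\le\|\Delta\|_n^2+C\mu\eta^2 .$$
The remaining change is
$$\Delta^+-\tilde\Delta=V^+\big(\phi(W^+x)-\phi(Wx)\big)-(M^+-M)x .$$
We have $\|W^+-W\|_F\le C\mu(\sqrt T\|\Delta\|_n+\eta)$ and $\|M^+-M\|_F\le C\mu\eta$. So this change has norm at most $C\mu(T\|\Delta\|_n+\sqrt T\eta)$. Young's inequality gives
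$$\|\Delta^+\|_n^2\le(1+C\mu T)\|\Delta\|_n^2+C\mu\eta^2 .$$
The time interval $[T-1/T,T)$ contains at least $1/(2\mu T)$ steps. At one of them, $\|\Delta\|_n^2\le2T\mathcal B$. Iterating from that step proves the lemma. ∎

### C.6 Test error (Lemma 12)

At the last step,
$$\Delta=\bar g+V\big(\phi(Wx)-\phi(\bar Wx)\big)+H_V\varphi,\qquad\varphi(x):=\phi(\bar Wx).$$
The first two terms have mean square at most $CT\mathcal B$ under both $\mathbb E$ and $\widehat{\mathbb E}$. By Lemma 11 and $\mathrm{err}\le2\mathbb E|\Delta|^2+2\ell(T)$, it remains to compare the two mean squares of $H_V\varphi$.

The function $\varphi$ does not depend on the samples. Let $\tilde\varphi=\varphi\,\mathbf 1\{|x|^2\le CD\log(1/\delta)\}$. Sub-Gaussian tails give $\mathbb E|\varphi-\tilde\varphi|^2\le C\delta^2D$. Define
$$K=(\mathbb E-\widehat{\mathbb E})\,\tilde\varphi\tilde\varphi^T,\qquad\Xi=\operatorname{tr}(K-I)_+ .$$
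Since $K\preceq I+(K-I)_+$ and $\|H_V\|^2\le CT$,
$$\mathbb E|H_V\varphi|^2\le\widehat{\mathbb E}|H_V\varphi|^2+|H|^2+CT(\Xi+\delta^2D).$$
This proves the error bound.

Next, $\mathbb E\,\Xi\le\mathbb E\|K\|_F^2\le\mathbb E|\varphi|^4/n\le CD^2/n\le C\delta^2D$. Replacing one sample changes $K$ by at most $CD\log(1/\delta)/n$ in nuclear norm, and changes $\Xi$ by no more. By McDiarmid's inequality, with probability at least $1-\frac14e^{-D}$,
$$\Xi\le\mathbb E\,\Xi+CD\log(1/\delta)\sqrt{D/n}\le C\delta D .\qquad∎$$

## D Proof of Main Theorems

### D.1 Proof of Theorem 2

Take $\delta=e^{-C_2T}$ with $C_2$ large. The hypotheses imply (1) when their constant is at least $3C_2$. Lemmas 7, 10(a) and 12 give, with probability at least $1-e^{-D}$,
$$\mathrm{err}(\Theta_{\tau_*})\le C\ell(T-1)+CT\big(e^{C_1T}\delta^2+\delta\big)D .$$
By Lemma 6(b) and $T\ge T_\varepsilon$, each of the two terms is at most $\varepsilon D/2$. ∎

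### D.2 Proof of Theorem 3

Take $\delta^2=D\log^2N/N$. Then (1) and the hypothesis of Lemma 10(b) hold. Apply Lemma 12 with $\mathcal B=C\Lambda T^2\delta^2D$. Lemma 6(b) gives $\ell(T-1)\le D/N$. Markov's inequality gives $\Xi\le C\delta^2D/p$ except with probability $p$. ∎

### D.3 Proof of Theorem 4

In this proof constants may depend on $\sigma$ and $q$.

**Step 1: the reference.** Condition on samples that are nearly orthogonal at scale $d$ and satisfy $\|\widehat{\mathbb E}xx^T-I\|\le1/2$. Build the reference from the uniform law on the $2n$ training pairs, in place of the population law. This law has best linear predictor $A$ and satisfies the two moment bounds with $\kappa=3$. By symmetry, (G1) holds with no error term, so no further condition on $n$ is needed. Properties (G2) and (G3) concern only the initialization. Thus Lemmas 6 and 8–11 apply, with $\Lambda\le n^{C_\sigma}$.

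**Step 2: conditioning.** Fix $T$, and let $\bar\Phi$ be the operator $\Phi$ at $\bar\Theta(T)$. Every coordinate of a residual $R=f_\Theta-Ax$ is a linear function plus an even function. We claim that, with probability at least $1-e^{-d}$, all functions $R$ with this property satisfy
$$\|\bar\Phi^*R\|_F^2\ge4\lambda\|R\|_n^2,\qquad\lambda=cd/n. \tag{13}$$
Consider one coordinate $R(x)=a\cdot x+R_e(x)$, with $R_e$ even. For $w\sim\mathcal N(0,S_W(T))$, the expectation of the left side is
$$\frac14\mathbb E_w\big(a^T\widehat{\mathbb E}[xx^T]w\big)^2+\frac1{4n^2}\mathbb E_w\Big(\sum_{j\le n}R_e(x_j)|w\cdot x_j|\Big)^2 .$$
The first term is at least $c|a|^2$.

For the second, write $w=w'+\sigma g$ with $g$ standard Gaussian and independent of $w'$. Put $u_j=x_j/|x_j|$ and $b_j=w'\cdot u_j/\sigma$, so that $|w\cdot x_j|=\sigma|x_j||g\cdot u_j+b_j|$. Let $\zeta(s)$ be the Hermite coefficient of degree $2r$ of $|\cdot+s|$. Condition on $w'$ and project onto degree $2r$ in $g$. By (O1),
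$$\mathbb E_w\Big(\sum_jR_e(x_j)|w\cdot x_j|\Big)^2\ge\frac78\sigma^2\sum_jR_e(x_j)^2|x_j|^2\,\mathbb E\zeta(b_j)^2\ge cd\sum_jR_e(x_j)^2 .$$
The last step holds because $\zeta$ is continuous, $\zeta(0)\ne0$, and $b_j$ is a centered Gaussian of bounded variance. So (13) holds in expectation with $8\lambda$ in place of $4\lambda$, for a suitable $c$.

For training inputs $x,x'$, the kernel entry $\sum_i\phi(\bar w_i\cdot x)\phi(\bar w_i\cdot x')$ is an average of $k$ independent variables of sub-exponential norm at most $Cd$. By Bernstein's inequality, with probability at least $1-e^{-d}$ all entries are within $Cd\sqrt{d/k}\le\lambda$ of their means. The quadratic form then changes by at most $\lambda\|R\|_n^2$, which proves (13).

**Step 3: entering the local region.** Put $s=c\lambda^2$ and $\nu=c\min\{\sigma s^{3/2},\varepsilon\}$, with small constants. For large $d$, $\lambda\ge1/n$ and $\nu\ge\varepsilon n^{-5}$. Choose $T\asymp\log(n/\varepsilon)$, and then $\delta\le s$ equal to a power of $\varepsilon/n$. The implied constant and the exponent can be taken to depend only on $\sigma$, and large enough that Lemmas 6, 10(b) and 11 give
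$$|\Theta_{\tau_*}-\bar\Theta(T)|\le\nu/4,\qquad\|R_{\tau_*}\|_n\le\nu\sqrt\lambda/16,\qquad \delta+\sqrt{\ell(T)}\le\nu .$$

**Step 4: local convergence.** Suppose $|\Theta-\bar\Theta(T)|\le\nu/2$ and $\|R\|_n\le\|R_{\tau_*}\|_n$. By (2), the step $U=-\mu J^*R$ has $|U|\le\nu/2$. By (13) and $\|\Phi-\bar\Phi\|\le C\nu$, we have $|J^*R|\ge\sqrt\lambda\|R\|_n$. Using (2) again,
$$\|R+JU\|_n^2\le\|R\|_n^2-\mu|J^*R|^2,\qquad\text{so}\qquad\|R+JU\|_n\le\|R\|_n-\tfrac12\sqrt\lambda\,|U| .$$
The linearization error is
$$R^+-R-JU=U_V\big(\phi(W^+x)-\phi(Wx)\big)+V(G^+-G)W^+x .$$
If an activation differs between $\Theta$ and $\Theta^+$, then one of the two differs from the activation at $\bar\Theta(T)$. Both points are within $\nu$ of $\bar\Theta(T)$. So (G3) and the argument for (4) bound the norm of this error by $C(\nu+s^{1/4})|U|\le\frac14\sqrt\lambda|U|$. Therefore
$$\|R^+\|_n\le\|R\|_n-\tfrac14\sqrt\lambda\,|U|\le(1-\mu\lambda/4)\|R\|_n .$$
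Summing, the path length after $\tau_*$ is at most $4\|R_{\tau_*}\|_n/\sqrt\lambda\le\nu/4$. This closes the induction and proves convergence at the stated rate.

Finally, for every $x$ and $\tau\ge\tau_*$, (G2) gives
$$|f_{\Theta_\tau}(x)-Ax|\le C\big(\nu+\delta+\sqrt{\ell(T)}\big)|x|\le\varepsilon|x| .\qquad∎$$

### D.4 Proof of Theorem 5

We first prove a deterministic statement. *Let $a>0$, and let $(\bar v_i)$ and $(\bar w_i)$ each be nearly orthogonal at scale $ad/k$. If $|\Theta-\bar\Theta|^2\le c_qad$, then for every $A$,*
$$\mathrm{err}(\Theta)\ge c_q\,a^2d^2/k. \tag{14}$$

Let $p_i$ and $u_i$ be the directions of $\bar v_i$ and $\bar w_i$, and put $\psi(x)=\sum_jp_jh_{2r}(u_j\cdot x)$. By (O1), $\mathbb E|\psi|^2\le9k/8$, and $\sum_j(w\cdot u_j)^{2r}\le9/8$ for every unit vector $w$. Linear functions are orthogonal to $\psi$. Writing $\hat v_i,\hat w_i$ for the directions of $v_i,w_i$, we obtain
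$$\mathbb E[(f_\Theta-Ax)\cdot\psi]=\widehat\phi_{2r}\sum_i|v_i||w_i|\sum_j(\hat v_i\cdot p_j)(\hat w_i\cdot u_j)^{2r}.$$

Call neuron $i$ good if its squared distance from $(\bar v_i,\bar w_i)$ is at most $c_1ad/k$. For small $c_1=c_1(q)$, a good neuron satisfies
$$\hat v_i\cdot p_i\ge0.9,\qquad(\hat w_i\cdot u_i)^{2r}\ge0.9,\qquad|v_i||w_i|\ge ad/(4k).$$
Its inner sum is then at least $0.81-(9/8-0.9)>1/2$.

For small $c_q$, at least $k/2$ neurons are good, and they contribute at least $ad/16$ to the double sum. The other neurons contribute at most $\frac98(1+4/c_1)|\Theta-\bar\Theta|^2\le ad/32$ in absolute value. Cauchy–Schwarz now gives (14).

**(a)** By (7) and (O2), both families are nearly orthogonal at scale $\gamma(t)d/k$ for all $t$ at once. Lemma 10(b) gives $|H|^2\le\gamma$. So (14) applies with $a=\gamma$ when $d$ is large, and proves the claim whenever $\gamma$ exceeds a small absolute constant. Otherwise $|\Theta|^2\le C\gamma d\le d$, so $\operatorname{tr}(VW/2)\le d/4$. Proposition 1 then gives $\mathrm{err}\ge d/2\ge d^2/(2k)$.

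**(b)** Given the data, the $\bar v_i(T)$ are independent Gaussian vectors with covariance $S_V/k$, and the $\bar w_i(T)$ are independent Gaussian vectors with covariance $S_W/k$. Both covariances have condition number at most $C/\sigma^2$. By (5) and $m=d$, they have equal traces. Apply (O2) and (14) with $a=\operatorname{tr}S_W(T)/d\ge\sigma^2$, using the bound $|\Theta_\infty-\bar\Theta(T)|\le1$ from Section D.3. ∎
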